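# On the Existence of H-Valued Continuous Robbins–Monro Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ali and Elnagar [1] carried the truncated Robbins–Monro procedure of Yin and Zhu [2] over to continuous time, for an operator on a Hilbert space that is only uniformly continuous on bounded sets. We ask whether this process exists. Peano's theorem fails in infinite dimension, but the noise might be expected to restore it. We show that additive noise does not.

Fix a concave modulus of continuity which violates Osgood's condition. For every additive noise with càdlàg paths, there is a small perturbation of the identity, with this modulus, for which almost surely no solution other than the root exists on any time interval. Hence, whatever the noise of [1], Osgood's condition is necessary and sufficient for the process to exist for all operators with a given modulus.

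Moreover, one operator serves for all noises whose paths have finite p-variation for some p. For each such noise path, at most one starting point admits a solution. If the noise is also continuous, centred and Gaussian, then almost surely there is no solution other than the root. The reason is a linear independence property of the forcing terms for which the equation can be solved.

## 1. Formulation of the problem

Let $H$ be a real, separable, infinite-dimensional Hilbert space. Let $x^*\in H$ and $\|x^*\|<M(1)<M(2)<\cdots\to\infty$. The process of [1] starts at $x^*$ and follows

$$\frac{dx}{dt}=-a(t)f(x(t))+a(t)\xi(t). \tag{1.1}$$

As in Chen and Zhu [3], it is returned to $x^*$ when its norm exceeds the current bound $M(k)$, and $k$ is then increased by one.

The discrete procedure is defined by a recursion, so it always exists. The continuous one requires that (1.1) be solvable, which is taken for granted in [1]. Our question is:

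*For which operators does the process exist, and can the noise help?*

Put $W(t)=\int_0^ta\,\xi$. We shall also allow rougher $W$, so we use the integral form of (1.1).

An *interval* is a set $I=[t_0,t_1)$ with $0\le t_0<t_1<\infty$. A *path* on $I$ is the restriction of a càdlàg map $[t_0,t_1]\to H$. Its range is relatively compact. Given a path $w$, called the *forcing*, a *solution* on $I$ is a path $x$ with

$$x(t)-x(s)=-\int_s^t a(r)f(x(r))\,dr+w(t)-w(s),\qquad s,t\in I. \tag{1.2}$$

No initial value is prescribed. We call $w$ *solvable* on $I$ if a solution exists. A *noise* is an $H$-valued process $W$ on $[0,\infty)$ with càdlàg paths, defined on a complete probability space and used as the forcing in (1.2). It is additive and does not depend on the state.

**Remark 1.** Our non-existence statements concern individual paths, and they depend only on the law of $W$. They therefore exclude strong, weak and anticipating solutions alike.

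**Remark 2.** Without noise, the failure of Peano's theorem is classical. Dieudonné [4] gave the first example, in $c_0$. Godunov [5] found an equation $x'=F(t,x)$ in Hilbert space with no solution on any interval. Shkarin [6] did so with any modulus violating Osgood's condition, in a class of spaces which includes $H$. Hájek and Johanis [7] gave continuous autonomous examples in all infinite-dimensional separable Banach spaces.

With noise, much of the literature goes in the opposite direction. In $\mathbb R^d$, almost every sufficiently rough Hölder forcing makes an irregular equation well posed [8]. In $H$, noise gives well-posedness for Hölder drifts in the presence of a suitable unbounded dissipative operator [9, 10], and for a special class of singular drifts [11]. For counterexamples concerning deterministic and stochastic equations in infinite dimension, see the survey [12].

The results below treat every noise law. They also give a single operator for which the solvable forcings of finite p-variation obey a strong linear independence property. We know of no earlier result of either kind.

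## 2. Assumptions

The assumptions of [1] are the following.

**A1.** The gain $a$ is positive and continuously differentiable, $a(t)\to0$, $\int_0^\infty a=\infty$, and $a'=O(a^2)$.

**A2.** The paths of $\xi$ are locally Bochner integrable, and $a(t)\int_0^t\xi\to0$ almost surely.

**A3.** The operator $f:H\to H$ is bounded and uniformly continuous on bounded sets, and $f(\theta)=0$.

**A4.** There is a $C^2$ functional $V$, bounded on bounded sets, with $V(\theta)=0$ and $V(x)\to\infty$ as $\|x\|\to\infty$, such that $V(x)>0$ and $V'(x)f(x)>0$ for $x\ne\theta$.

In Lemma 3.2 and Theorems 1–3, the gain need only be positive and continuous.

A *modulus* is a continuous, concave, nondecreasing function $\varphi$ on $[0,\infty)$ which vanishes only at $0$. Osgood's condition is $\int_0^1dr/\varphi(r)=\infty$. Its negation is

**(N)** $\displaystyle\int_0^1\frac{dr}{\varphi(r)}<\infty.$

For $0<\varepsilon<1$, let $\mathcal F(\varphi,\varepsilon)$ be the class of operators $f(x)=x+g(x)$ with

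$$\|g(x)\|\le\varepsilon\min(1,\|x\|),\qquad \|g(x)-g(y)\|\le\varepsilon\varphi(\|x-y\|). \tag{2.1}$$

**Remark 3.** These operators satisfy A3 and A4 with $\theta=0$ and $V(x)=\|x\|^2$. They even satisfy $\langle x,f(x)\rangle\ge(1-\varepsilon)\|x\|^2$. A solution will be called *trivial* if it is identically $0$. This is possible only on an interval where the forcing is constant.

**Example 1.** The moduli $r^\alpha$, $0<\alpha<1$, satisfy (N). They give the Hölder operators which [1] lists among its examples. The modulus equal to $r\log^2(e^2/r)$ on $(0,1]$ and to $4$ afterwards also satisfies (N). For this modulus, $g$ is Hölder of every order less than one.

We need one notion of regularity for paths. A set $K\subset H$ is *thin* if there are $C,p>0$ such that, for every $0<\rho\le1$, the set $K$ lies within distance $\rho$ of a subspace of dimension at most $C\rho^{-p}$. This is finiteness of the thickness exponent of Hunt and Kaloshin [13]. A path is *thin* if its range is thin. Sums and bounded linear images of thin paths are thin.

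**Example 2.** A path of finite $p$-variation is thin. Indeed, a $\rho$-separated subset of its range has $O(\rho^{-p})$ points, and a maximal one spans a suitable subspace. This covers:

- $W=\int a\,\xi$ for every $\xi$ satisfying A2;
- $H$-valued Wiener processes and fractional Brownian motions, with any trace-class covariance and any Hurst index;
- $H$-valued semimartingales, which have finite $p$-variation for $p>2$ (cf. [14]).

If $x$ solves (1.2), then $x-w$ is Lipschitz. Hence *every solution for a thin forcing is thin*.

**Example 3.** A path is also thin if $\sup_t\sum_n n^{s}\langle w(t),e_n\rangle^2<\infty$ for some $s>0$ and some orthonormal basis $(e_n)$. No further regularity in time is needed.

## 3. Main Results

We first construct the operator and prove two lemmas. Assume (N). Fix an orthonormal basis $(e_n)_{n\ge1}$ and write

$$x_n=\langle x,e_n\rangle,\qquad r_n(x)=\Big(\sum_{l\ge n}x_l^2\Big)^{1/2},\qquad \chi(r)=\min\{1,(2-r)^+\}.$$

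The cut-off by tail norms, and the use of countably many orthogonal pieces of $H$, are taken from Shkarin [6] (cf. [7]). Absolute values together with a small positive term go back to Dieudonné [4].

**Lemma 3.1.** *There are numbers $0<\lambda_0\le\lambda_1\le\cdots$, with $\lambda_m\le2^m\lambda_0$ and $\sum_m1/\lambda_m<\infty$, and a map $G:H\to H$ such that*

$$\|G(x)\|\le9\varphi(1),\qquad \|G(x)-G(y)\|\le29\,\varphi(\|x-y\|).$$

*All coordinates $G_n(x)$ are strictly positive, and*

$$G_n(x)\ge\lambda_m|x_n|\quad\text{whenever } r_n(x)\le2^{-m}. \tag{3.1}$$

**Proof.** The numbers $\ell_m=2^m\varphi(2^{-m})$ are nondecreasing by concavity. Also $1/\ell_m\le2\int_{2^{-m-1}}^{2^{-m}}dr/\varphi$, so $\sum1/\ell_m<\infty$. Put

$$\lambda_0=\varphi(1),\qquad \lambda_m=\min\{\ell_m,\tfrac32\lambda_{m-1}\}.$$

This sequence is nondecreasing. Summing $1/\lambda_m\le1/\ell_m+\frac23/\lambda_{m-1}$ gives $\sum1/\lambda_m\le3\sum1/\ell_m$.

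Define $T^m(x)=\sum_n\chi(2^mr_n(x))\,|x_n|\,e_n$. Let $P(x)$ be the set of indices $n$ with $r_n(x)<2^{1-m}$. It is a tail of $\mathbb N$, so $\sum_{n\in P(x)}x_n^2\le4^{1-m}$. Hence $\|T^m(x)\|\le2^{1-m}$.

Each $r_n$ is 1-Lipschitz. Distinguishing the cases $r_n(x)\le r_n(y)$ and $r_n(y)\le r_n(x)$, we get

$$|T^m_n(x)-T^m_n(y)|\le|x_n-y_n|+2^m\|x-y\|\big(|x_n|1_{n\in P(x)}+|y_n|1_{n\in P(y)}\big).$$

Thus $T^m$ is 5-Lipschitz. With $\lambda_{-1}=0$, put

$$G(x)=\lambda_0\sum_{n\ge1}2^{-n}e_n+\sum_{m\ge0}(\lambda_m-\lambda_{m-1})T^m(x).$$

The second sum has norm at most $\sum\lambda_m2^{1-m}\le8\lambda_0$. This gives the bound on $\|G\|$, and the continuity estimate when $\|x-y\|>1$. Positivity and (3.1) follow from the definition.

Finally, let $\delta=\|x-y\|\in(2^{-m-1},2^{-m}]$. Then

$$\|G(x)-G(y)\|\le5\lambda_m\delta+\sum_{l>m}\lambda_l2^{2-l}\le5\lambda_m\delta+12\lambda_m2^{-m}\le29\lambda_m\delta.$$

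By concavity, $\lambda_m\le\ell_m\le\varphi(\delta)/\delta$. ∎

We now give each small ball its own family of output coordinates. Enumerate as $(z_j,\rho_j)_{j\ge1}$ all pairs in which $z_j$ belongs to a fixed countable dense set, $\rho_j\in(0,1]$ is rational, and $\|z_j\|>3\rho_j$. Put

$$\psi_j(x)=\chi(\|x-z_j\|/\rho_j),\qquad \sigma(j,n)=2^j(2n-1),\qquad \varepsilon_j=\frac{\varepsilon\,2^{-j}\rho_j}{38+9\varphi(1)}.$$

The map $\sigma$ is injective, its values are even, and $\sigma(j,n)>n$. Define

$$g(x)=\sum_{j\ge1}\varepsilon_j\psi_j(x)\sum_{n\ge1}G_n(x)\,e_{\sigma(j,n)}. \tag{3.2}$$

We have $\psi_j(0)=0$ and $|\psi_j(x)-\psi_j(y)|\le\min(1,\|x-y\|)/\rho_j$. Also $\varphi(1)\min(1,\delta)\le\varphi(\delta)$. Therefore

$$\|\psi_jG(x)\|\le\frac{9\varphi(1)}{\rho_j}\min(1,\|x\|),\qquad \|\psi_jG(x)-\psi_jG(y)\|\le\frac{38}{\rho_j}\varphi(\|x-y\|).$$

Hence $g$ satisfies (2.1). It does not depend on the gain.

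**Lemma 3.2.** *Let $k\ge1$. Let $x^1,\dots,x^k$ be thin paths on $I=[t_0,t_1)$ whose values at $t_0$ are distinct and nonzero. Let $c_1,\dots,c_k$ be nonzero reals, and let $u$ be any linear combination of $x^1,\dots,x^k$ with constant coefficients. Then the identity*

$$u(t)-u(s)=-\int_s^ta\Big(u+\sum_ic_i\,g(x^i)\Big)dr \tag{3.3}$$

*cannot hold for all $s,t\in I$.*

**Proof.** Suppose that it holds. We shall find a tail quantity which tends to zero by compactness, but which (3.3) forces to stay above a fixed positive number.

*Step 1. Isolating one path.* By density, there are distinct indices $j_1,\dots,j_k$ such that $\psi_{j_i}=1$ near $x^i(t_0)$ and $\psi_{j_i}=0$ near $x^l(t_0)$ for $l\ne i$. By right continuity we may shorten $I$ so that $\psi_{j_i}(x^l(t))=\delta_{il}$ on $I$.

Let $\Gamma(t)=\exp\int_{t_0}^ta$ and $\sigma=\sigma(j_i,n)$. By (3.2) and (3.3),

$$\Gamma(t)u_\sigma(t)-\Gamma(s)u_\sigma(s)=-c_i\varepsilon_{j_i}\int_s^t\Gamma a\,G_n(x^i)\,dr.$$

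The integrand is positive, so there is no cancellation. The functions $\Gamma$ and $a$ are bounded above and away from zero on $I$, and $u$ is a combination of the $x^l$. Thus there is $\kappa>0$, independent of $i,n,s,t$, such that

$$\sum_l\big(|x^l_\sigma(s)|+|x^l_\sigma(t)|\big)\ge\kappa\int_s^tG_n(x^i)\,dr,\qquad s<t,\quad\sigma=\sigma(j_i,n). \tag{3.4}$$

Choose $\tau$ and $L>0$ with $[\tau-2L,\tau+2L]\subset I$. For $L\le s\le2L$, put $J_s=[\tau-s,\tau+s]$ and

$$b_N(s)=\Big(\sum_i\sum_{n\ge N}\Big(\int_{J_s}G_n(x^i)\,dr\Big)^2\Big)^{1/2}.$$

This is nondecreasing in $s$, and $b_N(L)>0$. Since the vectors $\int_{J_{2L}}G(x^i)\,dr$ belong to $H$,

$$b_N(2L)\to0\quad\text{as }N\to\infty. \tag{3.5}$$

From now on, let $N$ be so large that $r_N(x^i(t))\le1$ for all $i$ and $t$. This is possible because the ranges are relatively compact.

*Step 2. The tails are rarely large.* Let

$$E_m(s)=\{t\in J_s:\ \max_i r_N(x^i(t))>2^{-m}\}.$$

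We claim that there are $C,q>0$, independent of $N,m,s$, such that its Lebesgue measure satisfies

$$|E_m(s)|\le C\,2^{qm}\,b_N(s). \tag{3.6}$$

By thinness, all the ranges lie within $2^{-m-1}$ of a subspace $F$ of dimension at most $C_02^{pm}$. Let $Q$ be the projection on the coordinates $n\ge N$, and let $(v^\nu)$ be an orthonormal basis of $QF$.

If $\|Qx^i(t)\|>2^{-m}$, then the projection of $Qx^i(t)$ on $QF$ has norm at least $2^{-m-1}$. Hence $\sum_\nu|\langle x^i(t),v^\nu\rangle|\ge2^{-m-1}$.

On the other hand, (3.1) with $m=0$ and the Cauchy–Schwarz inequality give

$$\int_{J_s}|\langle x^i,v^\nu\rangle|\,dr\le\sum_{n\ge N}|v^\nu_n|\int_{J_s}|x^i_n|\,dr\le b_N(s)/\lambda_0.$$

Summing over $i$ and $\nu$ and using Markov's inequality, we obtain (3.6) with $q=p+1$.

*Step 3. Growth.* Let $L\le s<s+h\le2L$. We claim that

$$|E_m(s+h)|\le h/2\quad\Longrightarrow\quad b_N(s+h)\ge\frac{\kappa\lambda_mh}{2\sqrt k}\,b_N(s). \tag{3.7}$$

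The numbers $\eta\in[s,s+h]$ for which neither $\tau-\eta$ nor $\tau+\eta$ lies in $E_m(s+h)$ form a set of measure at least $h/2$. Take such an $\eta$. Let $n\ge N$ and $\sigma=\sigma(j_i,n)$. Then $\sigma>N$, so $r_\sigma(x^l(\tau\pm\eta))\le2^{-m}$ for all $l$. By (3.1) and (3.4),

$$\sum_l\big[G_\sigma(x^l(\tau-\eta))+G_\sigma(x^l(\tau+\eta))\big]\ge\kappa\lambda_m\int_{J_s}G_n(x^i)\,dr.$$

Integration in $\eta$ gives

$$\sum_l\int_{J_{s+h}}G_\sigma(x^l)\,dr\ge\frac{\kappa\lambda_mh}{2}\int_{J_s}G_n(x^i)\,dr.$$

Square this, apply Cauchy–Schwarz to the sum over $l$, and sum over $i$ and $n\ge N$. The indices $\sigma(j_i,n)$ are all different, so (3.7) follows.

*Step 4. Iteration.* Put

$$R=2^{q+1},\qquad h_m=\frac{2R\sqrt k}{\kappa\lambda_m},\qquad \mu_m=\frac{R\sqrt k}{C\kappa\lambda_0}\,R^{-m}.$$

These numbers do not depend on $N$. Since $\lambda_m\le2^m\lambda_0$, we have $C2^{qm}\mu_m\le h_m/2$. For $L\le s\le2L-h_m$ we then have

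$$b_N(s)\ge\mu_{m+1}\quad\Longrightarrow\quad b_N(s+h_m)\ge\mu_m. \tag{3.8}$$

Indeed, suppose that $b_N(s+h_m)<\mu_m$. Then (3.6) gives $|E_m(s+h_m)|\le h_m/2$. By (3.7), $b_N(s+h_m)\ge R\,b_N(s)\ge\mu_m$, which is absurd.

Since $\sum1/\lambda_m<\infty$, we can fix $m_0$ with $\sum_{m\ge m_0}h_m\le L$. As $b_N(L)>0$, we have $b_N(L)\ge\mu_{m+1}$ for some $m\ge m_0$. Applying (3.8) with $m,m-1,\dots,m_0$ gives $b_N(2L)\ge\mu_{m_0}$. This holds for all large $N$, contrary to (3.5). ∎

**Remark 4.** Given finitely many paths on an interval, there is a subinterval on which any two of them are either always equal or never equal. To see this, take a time at which they assume the largest number of distinct values. Just after that time, distinct values stay distinct by right continuity. Equal values then stay equal by maximality.

**Theorem 1.** *Assume (N), and let $f(x)=x+g(x)$ with $g$ given by (3.2), so that $f\in\mathcal F(\varphi,\varepsilon)$. Let $x^1,\dots,x^k$ be solutions on $I$ for thin forcings $w^1,\dots,w^k$, with a common gain. If $\sum_ic_iw^i$ is constant on $I$, then*

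$$\sum_{i:\ x^i(t)=y}c_i=0\qquad\text{for all }t\in I\text{ and all }y\ne0. \tag{3.9}$$

*In particular:*

*(a) A thin forcing has at most one solution on $I$, even though no initial value is prescribed.*

*(b) If $v$ is a nonconstant path on $I$, then a line $\{w+\gamma v:\gamma\in\mathbb R\}$ contains at most two forcings that are thin and solvable.*

*(c) If the four forcings $v^i+w^j$, $i,j\in\{1,2\}$, are thin and solvable, then $v^1-v^2$ or $w^1-w^2$ is constant on a subinterval.*

**Proof.** Suppose that (3.9) fails at $(t,y)$, and let $P=\{i:x^i(t)=y\}$. Just after $t$, the paths indexed by $P$ differ from $0$ and from all the other paths. Apply Remark 4 there to $0,x^1,\dots,x^k$.

On the resulting subinterval, merge equal paths and add their coefficients. Discard the zero path and the paths whose total coefficient is zero. At least one path remains, since $\sum_{i\in P}c_i\ne0$. The sum $u=\sum c_ix^i$ satisfies (3.3), because $g(0)=0$ and $\sum c_iw^i$ is constant. This contradicts Lemma 3.2.

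When $\sum c_i=0$, (3.9) holds for $y=0$ as well. We use this in all three statements.

(a) Take the coefficients $1,-1$.

(b) For three distinct parameters $\gamma_1,\gamma_2,\gamma_3$, take the coefficients $\gamma_2-\gamma_3$, $\gamma_3-\gamma_1$, $\gamma_1-\gamma_2$. None of them is zero. So at no time is a value taken by exactly one of the three solutions, and they all coincide. By (1.2), $v$ is constant, a contradiction.

(c) Let $x^{ij}$ be the solution for $v^i+w^j$, and give it the coefficient $(-1)^{i+j}$. At each time, $x^{11}$ equals $x^{12}$ or $x^{21}$. By Remark 4, one of these equalities holds throughout a subinterval. There the two corresponding forcings differ by a constant. ∎

**Remark 5.** For zero forcing, (a) says that the trivial solution is the only one. This is the situation of [5, 6]. By (b), the solvable forcings meet each line of nonconstant direction in $C^\delta(\bar I;H)$, $0<\delta\le1$, in at most two points. So they are negligible in the sense of prevalence, in contrast with the finite-dimensional theorem of [8].

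We turn to random forcings. In the Skorokhod space of an interval, thinness is a Borel property, and the pairs $(w,x)$ satisfying (1.2) form a Borel set. The sets of forcings considered below are therefore analytic, and so universally measurable.

Call a noise *diffuse* if its difference with an independent copy is almost surely nonconstant on every interval.

**Theorem 2.** *Let $f$ be the operator of Theorem 1. Let $W$ be a noise whose paths are almost surely thin on every interval.*

*(i) Let $p(x^*)$ be the probability that there is a solution with $x(0)=x^*$ on some interval $[0,T)$. Then*

$$\sum_{x^*\in H}p(x^*)\le1.$$

*So $p(x^*)=0$ for all but countably many starting points.*

*(ii) Suppose that $W$ is continuous and Gaussian. Then almost surely there is no solution on any interval on which some increment of $W$ is non-deterministic. If $W$ is also centred, then almost surely every solution on every interval is trivial.*

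*(iii) Suppose that $W$ has the law of a sum of two independent diffuse noises. Then almost surely there is no solution on any interval.*

**Proof.** (i) By Theorem 1(a), the events corresponding to different starting points are disjoint outside a null set.

(ii) By continuity, it suffices for the first claim to treat one interval $I$ with rational endpoints. Choose $s,t\in I$ and $e\in H$ such that $\langle W(t)-W(s),e\rangle$ has positive variance. Let $\zeta$ be this variable, standardized.

The Bochner integral $v=E[\zeta W]$ exists in $C(\bar I;H)$ by Fernique's theorem. It is nonconstant on $I$, since $\langle v(t)-v(s),e\rangle>0$. The process $W-\zeta v$ is independent of $\zeta$. Given this process, Theorem 1(b) leaves at most two values of $\zeta$ for which $W$ is thin and solvable. These have probability zero.

If $W$ is centred, then almost surely it is constant on all the remaining intervals. On these, Theorem 1(a) leaves only the trivial solution.

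(iii) Fix an interval with rational endpoints, and let $S$ be the set of thin solvable forcings on it. Let $A,B$ be the two summands, and let $A^1,A^2,B^1,B^2$ be independent copies of them. Two applications of the Cauchy–Schwarz inequality give

$$P(A+B\in S)^4\le P\big(A^i+B^j\in S\text{ for all }i,j\in\{1,2\}\big).$$

The right side is zero, by Theorem 1(c) and diffuseness. ∎

**Example 4.** Let $Z$ be an $H$-valued Lévy process with a nonzero Gaussian part or an infinite Lévy measure. Then (iii) applies to $W=\int a\,dZ$. Split $Z$ in law into two independent, identically distributed halves. The difference of two independent halves has positive quadratic variation on every interval, so the two corresponding noises are diffuse.

**Remark 6.** Part (i) is sharp, even under A2. Take countably many starting points, with probabilities adding up to one. Choose one at random, and let $x$ be a $C^1$ curve which starts there and vanishes from time $1$ on. Then $x$ solves (1.1) with $\xi=x'/a+f(x)$, and this $\xi$ satisfies A2.

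If the operator may depend on the law of the noise, then both the exceptional points and the thinness hypothesis disappear.

**Theorem 3.** *Assume (N), and let $0<\varepsilon<1$. For every positive continuous gain and every noise $W$, there is $f\in\mathcal F(\varphi,\varepsilon)$ such that almost surely every solution on every interval is trivial.*

**Proof.** The law of $W$ on each bounded time interval is tight in the Skorokhod space. So there are compact sets $K_1\subset K_2\subset\cdots$ in $H$ with

$$P\big(W([0,l])\subset K_l\big)\ge1-2^{-l}.$$

By the Borel–Cantelli lemma, almost surely every bounded piece of the path lies in some $K_l$.

Coordinates in an orthonormal basis tend to zero uniformly on compact sets. We may therefore relabel the basis so that $|y_{2n}|\le2^{-n}$ for all $y\in K_n$. Construct $g$ by (3.2) in this basis, and define a linear operator $D$ by

$$De_{2n}=e_{2n},\qquad De_{2n-1}=2^{-n}e_{2n-1}.$$

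It is an injective contraction. We have $Dg=g$, since $\sigma$ takes even values. For fixed $l$, the set $DK_l$ lies within $O(2^{-n})$ of the span of $e_1,\dots,e_{2n}$. Hence $DW$ is almost surely thin on every interval.

For $0<\gamma\le1$, put

$$f_\gamma(x)=x+\gamma g(Dx).$$

These operators belong to $\mathcal F(\varphi,\varepsilon)$. If $x$ is a nontrivial solution for $f_\gamma$ and $W$, then $y=Dx$ is a nontrivial solution for the operator $y\mapsto y+\gamma g(y)$ and the forcing $DW$.

We claim that, for a given thin forcing on a given interval, at most one value of $\gamma$ admits such a $y$. Suppose that $y^1,y^2$ are solutions for $\gamma_1\ne\gamma_2$, with $y^1$ nontrivial. Then $u=y^1-y^2$ satisfies

$$u(t)-u(s)=-\int_s^ta\big(u+\gamma_1g(y^1)-\gamma_2g(y^2)\big)dr.$$

By Remark 4, there is a subinterval on which $y^1$ never vanishes and one of the following holds:

- $y^2\equiv0$; take $k=1$ and $c_1=\gamma_1$.
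- $y^2\equiv y^1$; take $k=1$ and $c_1=\gamma_1-\gamma_2$.
- $y^2$ is never equal to $0$ or to $y^1$; take $k=2$, $c_1=\gamma_1$ and $c_2=-\gamma_2$.

Each case contradicts Lemma 3.2. This proves the claim.

For a fixed interval $I$, the events "$f_\gamma$ has a nontrivial solution on $I$" are thus pairwise disjoint outside a null set. Only countably many of them have positive probability. Choose $\gamma$ for which the probability is zero on every interval with rational endpoints. Any nontrivial solution restricts to a nontrivial solution on such an interval, so $f=f_\gamma$ has the required property. ∎

We can now answer the question of Section 1.

**Theorem 4.** *Fix $a$ and $\xi$ satisfying A1 and A2, a starting point $x^*$, the bounds $M(k)$, and a modulus $\varphi$. Let $\mathcal C$ be the class of operators which satisfy A3 and A4, with any root $\theta$, and which have modulus of continuity $O(\varphi)$ on each ball.*

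*(i) If Osgood's condition holds, then for every $f\in\mathcal C$ the truncated process exists on $[0,\infty)$ and is unique.*

*(ii) If it fails, then there is $f\in\mathcal C$ for which, almost surely, the process exists on no interval $[0,T)$.*

**Proof.** (ii) Take the operator $f$ of Theorem 3 and any $\theta\ne x^*$. Then $f(\cdot-\theta)$ belongs to $\mathcal C$. Before the first truncation, $x(t)-\theta$ would be a nontrivial solution for $f$.

(i) This is the classical Osgood argument, which we recall. To construct one stage of the process, starting at time $t_0$, compose $f$ with the radial retraction on the ball of radius $M(k)+1$. The resulting operator is bounded and has modulus $O(\varphi)$.

Its Euler approximations $x^h$, defined as in (4.1) below but started at $t_0$, are equicontinuous on bounded intervals. On such an interval, the bounded function

$$\Delta(t)=\limsup_{h,h'\to0}\ \sup_{t_0\le s\le t}\|x^h(s)-x^{h'}(s)\|$$

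satisfies $\Delta(t)\le C\int_{t_0}^t\varphi(\Delta(s))\,ds$. Osgood's lemma gives $\Delta=0$, so $x^h$ converges to a solution. The same inequality gives uniqueness.

Finally, for large $k$, each stage must move a distance $1$ from $x^*$ before it is truncated. The operator is bounded on that ball, and $W$ is uniformly continuous on bounded intervals. So on a bounded interval the durations of these stages are bounded below, and the truncation times do not accumulate. ∎

**Remark 7.** Thus A1–A4 do not ensure that the process of [1] exists, and the convergence statements there need an additional hypothesis on $f$. We do not know whether some operator has the property of Theorem 1 for all continuous forcings, thin or not.

## 4. Asymptotic property

The failure is specific to continuous time. For $h>0$, define

$$x^h(t)=x^*-\int_0^ta(s)f\big(x^h(h\lfloor s/h\rfloor)\big)ds+W(t). \tag{4.1}$$

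At the times $nh$, this is a discrete Robbins–Monro procedure. Part (i) below is standard (cf. [2, 15]), and is included for comparison with part (ii).

**Theorem 5.** *Let A1 and A2 hold, let $W=\int a\,\xi$, and let $f\in\mathcal F(\varphi,\varepsilon)$.*

*(i) For every $h>0$, $x^h(nh)\to0$ almost surely as $n\to\infty$.*

*(ii) Suppose that (N) holds, that $f$ is the operator of Theorem 3, and that $W$ is almost surely nonconstant on every interval. Then almost surely, for every sequence $h_j\to0$, the times $t$ at which $\{x^{h_j}(t):j\ge1\}$ is relatively compact form a nowhere dense set.*

**Proof.** (i) Let $U(t)=a(t)\int_0^t\xi$, so that $U(t)\to0$. Integration by parts gives $W=U+\int_0^{\cdot}a\,b$, where $b=-a'U/a^2\to0$. Put

$$\alpha_n=\int_{nh}^{(n+1)h}a,\qquad Z_n=x^h(nh)-U(nh).$$

By (2.1), for large $n$,

$$\|Z_{n+1}\|\le\big(1-(1-\varepsilon)\alpha_n\big)\|Z_n\|+o(\alpha_n).$$

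Since $\sum\alpha_n=\infty$, it follows that $Z_n\to0$.

(ii) We have $\|f(x)\|\le2\|x\|$. By Gronwall's inequality, the functions $x^h$ are uniformly bounded on bounded intervals, and hence equicontinuous there. The set of times in question is therefore closed.

If it contained an interval, the Arzelà–Ascoli theorem would give a subsequence converging uniformly there. By (4.1), the limit would be a solution. It would be nontrivial, since $W$ is nonconstant. By Theorem 3, this almost surely never happens. ∎

So, in the setting of (ii), each sampled procedure finds the root, while the procedures have no limit on any time interval as the sampling step tends to zero.
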